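# Null distribution of the Filtered Derivative for arbitrary noise and arbitrary window size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Filtered Derivative test for change points in the mean is usually calibrated by a Gumbel limit. This requires a window that is long compared with the tails of the noise. We compute the null distribution without any such requirement. For the one-sided maximum, an explicit formula gives the p-value with relative error at most $CA/n$, where $A$ is the window size, $n$ is the sample size and $C$ is an absolute constant. It holds for every distribution, every window and every threshold. For the two-sided maximum, we obtain the p-value with relative error tending to zero uniformly in the threshold, assuming only finite variance, $A\to\infty$ and $A/n\to0$. We also give rates of convergence in the classical regime and a maximal inequality valid for all distributions.

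## 1. INTRODUCTION

A simple way to segment a long record is to slide two adjacent windows of size $A$ along it and compare their means. The resulting statistic is called the Filtered Derivative, or MOSUM. To control false alarms, one needs the law of its maximum when there is no change. Let $M_n$ be the largest absolute difference between the two window sums, for i.i.d. observations $X_1,\dots,X_n$.

The classical answer goes back to Chen (1988) and Steinebach and Eastwood (1995). We start from the main theorem of Bertrand, Fhima and Guillin (2011, Theorem 3.1). It assumes $A/n\to0$, $(\log n)^2/A\to0$, and one of the following conditions:

- $(\mathcal A_1)$ the observations are Gaussian;
- $(\mathcal A_2)$ they have an exponential moment (which we read as two-sided) and $(\log n)^3/A\to0$;
- $(\mathcal A_3)$ they have a moment of order $r>2$ and $n^{2/r}\log n/A\to0$.

With $\sigma^2=\operatorname{Var}X_1$ and $L=\log(n/A)$, the conclusion is
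$$
\mathbb P\Big(M_n\le\sigma\sqrt{A/L}\,\big(x+2L+\tfrac12\log L+\log\tfrac32-\tfrac12\log\pi\big)\Big)\longrightarrow\exp(-2e^{-x}).\tag{1.1}
$$
We have used the constants of Hušková and Slabý (2001) and Eichinger and Kirch (2018). The arXiv text of Bertrand, Fhima and Guillin omits a factor $\sqrt2$ and the term $\log\frac32$.

Eichinger and Kirch (2018) and Kirch and Klein (2023) extend (1.1) to processes satisfying a strong invariance principle, again with a window that dominates the approximation error. Other regimes have been treated separately, for related statistics. Komlós and Tusnády (1975) and Fang and Siegmund (2016) study moving sums in the large deviation range under exponential moments. Mikosch and Račkauskas (2010) obtain Fréchet limits for maximal increments under regular variation.

A second approach approximates a long scan by a product of probabilities for short scans; see Naus (1982), Glaz and Naus (1991), Haiman (2007) and Amărioarei (2012). It needs no tail condition. However, the short-scan probabilities are integrals whose dimension grows with $A$. Apart from special cases such as Bernoulli trials, they are simulated or approximated; see Noonan and Zhigljavsky (2018) for Gaussian data.

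In this paper we remove $(\mathcal A_1)$–$(\mathcal A_3)$ and the condition $(\log n)^2/A\to0$. The Gumbel limit is then false in general. We replace it by a single formula that covers light, heavy and irregular tails, and that remains accurate for arbitrarily small p-values. Three facts make this possible.

1. For any distribution, two upward exceedances at distance at least $A$ are no more likely, up to a constant, than if they were independent, although their windows may overlap.
2. Over a distance at most $A$, the law of the maximum can be computed exactly from the combinatorial lemma of Spitzer (1956).
3. Under finite variance, an upward and a downward exceedance occur together essentially only around a cluster of outliers. The rate of this event can be computed.

To our knowledge, the resulting formulas are new.

Section 2 defines the quantities in the formulas. Section 3 states the results and Section 4 illustrates them. The proofs are gathered in Section 5.

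## 2. DESCRIPTION OF THE STATISTIC AND OF THE FORMULAS

### The model

Under the null hypothesis, $(X_i)_{i\in\mathbb Z}$ are i.i.d. with law $F$. Write $S(s,t]=X_{s+1}+\dots+X_t$ and $S_k=S(0,k]$. Let $\widetilde F$ be the law of $X_1-X_2$.

### Filtered Derivative

The Filtered Derivative is $D_1(k,A)=Z_k/A$, where
$$
Z_k=S(k,k+A]-S(k-A,k].
$$
We study
$$
M_n^+=\max_{A\le k\le n-A}Z_k,\qquad M_n=\max_{A\le k\le n-A}|Z_k|.
$$
Reversing time shows that $(-Z_{-k})_k$ and $(Z_k)_k$ have the same law. Hence the maxima of $Z$ and $-Z$ over an interval have the same law.

### The function $\rho$

Let $H_k$ be the law of $\max(S_k^{(2)}-S_k^{(1)},\,S_k^{(3)}-S_k^{(2)})$, where the $S_k^{(i)}$ are independent copies of $S_k$. Identifying laws with distribution functions,
$$
H_k(x)=\int\mathbb P(S_k\ge y-x)\,\mathbb P(S_k\le y+x)\,F^{*k}(dy).
$$
Let $R_0$ be the unit mass at $0$, and set
$$
R_m=\frac1m\sum_{k=1}^mH_k*R_{m-k},\qquad
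\rho(u)=\frac{R_A(u)}{(R_{A-1}*\widetilde F)(u)},\tag{2.1}
$$
with $0/0=0$. Thus $\rho$ is obtained from $O(A^2)$ one-dimensional convolutions and does not depend on $n$.

### The function $\delta$

Suppose that $F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Call an index $i$ *large* if $|X_i-\mu|>\sigma\sqrt A$. Let $N$ be the number of large indices in $[1,A]$, and let $J$ be the sum of $X_i-\mu$ over them.

For $1\le k\le A$, let $W$ be a continuous centred Gaussian process with independent increments, whose variance per unit time is $1-k/A$ on $[0,1]$ and $1$ elsewhere. Put $G(t)=W(t+1)-2W(t)+W(t-1)$. Let $\tau$ be the minimum of $1-k/A$ and of $k-1$ independent uniform variables on $[0,1]$, independent of $W$. Define
$$
\xi_k=\min\Big\{\max_{-\tau\le t\le0}G(t),\ \max_{-\tau\le t\le0}\big(-G(1+t)\big),\ \log A\Big\}.
$$
The law of $\xi_k$ does not depend on $F$. Taking the $\xi_k$ independent of the observations, we set
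$$
\delta=\delta_++\delta_-,\qquad
\delta_\pm(u)=\frac1A\,\mathbb E\Big[N\,\mathbf 1\{\pm J+\sigma\sqrt A\,\xi_N>u\}\Big],\tag{2.2}
$$
where the integrand is zero if $N=0$.

## 3. THEORETICAL RESULTS

### 3.1 Change in the mean

The first result makes no assumption on $F$ and is not asymptotic.

**Theorem 3.1 (One-sided maximum, arbitrary noise).** *There is an absolute constant $C$ such that, for every $F$, all $A\ge1$, $n\ge3A$ and $u\in\mathbb R$,*
$$
\Big|\mathbb P(M_n^+>u)-\big(1-\rho(u)^n\big)\Big|\le C\,\frac An\,\mathbb P(M_n^+>u).
$$

Since $\mathbb P(M_n^+>u)\le\mathbb P(M_n>u)\le2\mathbb P(M_n^+>u)$, this leaves a factor between 1 and 2 undetermined in the two-sided p-value. The next theorem determines it.

**Theorem 3.2 (Two-sided maximum, finite variance).** *Assume that $0<\sigma^2<\infty$, $A=A_n\to\infty$ and $A/n\to0$. There is a sequence $\varepsilon_n\to0$ such that, for all $u\ge0$,*
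$$
\Big|\mathbb P(M_n>u)-\big(1-\rho(u)^{2n}e^{n\delta(u)}\big)\Big|\le\varepsilon_n\,\mathbb P(M_n>u).
$$

The window may grow arbitrarily slowly, and the tails need not be regular. When the window is long compared with the tails, $\delta$ can be dropped and we obtain a rate.

**Theorem 3.3 (Rates of convergence).** *Assume that $0<\sigma^2<\infty$ and $A/n\to0$. Fix $\varepsilon>0$ and put $\Delta_n=\sup_{u\ge0}|\mathbb P(M_n\le u)-\rho(u)^{2n}|$.*

*(a) If $\mathbb Ee^{t|X_1|}<\infty$ for some $t>0$ and $A/\log n\to\infty$, then $\Delta_n=O\big((A/n)^{1/3-\varepsilon}\big)$.*

*(b) If $\mathbb E|X_1|^r<\infty$ for some $r>2$ and $n(AL)^{-r/2}\to0$, then $\Delta_n=O\big((A/n)^{1/3-\varepsilon}+n(AL)^{-r/2}\big)$.*

**Remark 3.1.** Case (a) contains $(\mathcal A_1)$ and $(\mathcal A_2)$, and case (b) contains $(\mathcal A_3)$. Under those assumptions, the Gumbel law in (1.1) is therefore the limit of $\rho^{2n}$.

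The last theorem uses only the tail at a single position, $\psi(u)=\mathbb P(Z_0>u)$. It shows that the Bonferroni factor $n$ can always be replaced by a multiple of $(n/A)\log(2/\psi)$.

**Theorem 3.4 (Maximal inequality, arbitrary noise).** *There is an absolute constant $C$ such that, for every $F$, all $n\ge2A$ and all $u\ge0$ with $\psi(u)>0$,*
$$
1-\exp\Big(-\frac n{2A}\psi(u)\Big)\le\mathbb P(M_n>u)\le C\,\frac nA\,\psi(u)\log\frac2{\psi(u)}.
$$

### 3.2 Change in the variance or in the intercept

Bertrand, Fhima and Guillin also consider changes in the variance with known mean, and in a regression intercept with known slope. Under the null hypothesis, these statistics are the Filtered Derivatives of $(X_i-\mu)^2$ and of the regression errors. We immediately get the following.

**Corollary 3.1.** *Theorems 3.1 and 3.4 hold for both statistics, with $F$ the law of $(X_1-\mu)^2$ or of the i.i.d. errors. Theorem 3.2 holds whenever this law has finite positive variance.*

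## 4. EXAMPLES

**Gaussian noise.** Here $H_k$ is the law of $\sigma\sqrt{k/2}\,(g_1+\sqrt3\,|g_2|)$, with $g_1,g_2$ independent standard normal variables. For fixed $n,A$ and $u\to\infty$, we have $\mathbb P(M_n^+>u)\sim(n-2A+1)\psi(u)$ and $1-\rho(u)^n\sim n\psi(u)$. So the order $A/n$ in Theorem 3.1 is attained. At the threshold in (1.1), $\psi$ has order $A/(nL)$. So the logarithm in Theorem 3.4 is needed.

**Pareto noise with finite variance.** For fixed $n,A$ and $u\to\infty$, an exceedance is caused by one outlier. Both $1-\rho(u)$ and $\delta(u)$ are equivalent to $\mathbb P(|X_1|>u)$, while $\mathbb P(M_n>u)\sim n\mathbb P(|X_1|>u)$. Omitting $\delta$ would double the p-value, because the outlier would be counted once in each window.

## CONCLUSION

The null distribution of the Filtered Derivative can be computed without any relation between the window size and the tails of the noise. The formulas use $F$ and not only its variance. This is unavoidable at this level of generality, as the two examples show.

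Two questions remain. Theorem 3.2 has no rate. For bounded windows or infinite variance, we determine the two-sided p-value only up to a factor of 2.

## 5. PROOF

The letters $C,c$ denote positive constants that may change from line to line. They are absolute in the proofs of Theorems 3.1 and 3.4.

### Proof of Theorem 3.1

We use three lemmas. The first computes the maximum over a short range, the second controls distant exceedances, and the third passes to the whole sample.

**Lemma 5.1.** *Let $(U_i,V_i)_{i\ge1}$ be i.i.d. pairs, with partial sums $U(s,t]$ and $V(s,t]$. Let $H_k$ be the law of $\max(U(0,k],V(0,k])$, and define $R_m$ by the recursion in (2.1). Then*
$$
\Gamma_m=\max_{0\le j\le m}\big(V(0,j]+U(j,m]\big)
$$
*has law $R_m$. If $\nu$ is independent of the pairs and $\mathbb P(\nu\ge k)=z^k$ with $0<z<1$, then $\Gamma_\nu$ is compound Poisson with jump measure $\sum_{k\ge1}z^kH_k/k$.*

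**Proof.** The Bohnenblust–Spitzer lemma (Spitzer, 1956) states the following. For real numbers $y_1,\dots,y_m$ and a uniform random permutation $\omega$, the variable $\max_{0\le j\le m}\sum_{i\le j}y_{\omega(i)}$ has the same law as $\sum_\gamma(\sum_{i\in\gamma}y_i)^+$, where $\gamma$ runs over the cycles of $\omega$.

Apply this conditionally on the pairs, with $y_i=V_i-U_i$, and add the permutation-invariant quantity $U(0,m]$. By exchangeability,
$$
\Gamma_m\overset d=\sum_\gamma\max\Big(\sum_{i\in\gamma}U_i,\ \sum_{i\in\gamma}V_i\Big).
$$
The length of the cycle containing 1 is uniform on $\{1,\dots,m\}$. Given this cycle, the rest of the permutation is uniform. This proves the recursion.

For characteristic functions, the recursion gives $\sum_mz^m\widehat R_m=\exp(\sum_kz^k\widehat H_k/k)$. Multiplying by $1-z$ proves the last assertion. ∎

Take $U_i=X_i-X_{i-A}$ and $V_i=X_{i+A}-X_i$ for $1\le i\le A$. These pairs are i.i.d., they give the laws $H_k$ of Section 2, and $Z_j=V(0,j]+U(j,A]$ for $0\le j\le A$. Hence
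$$
\max_{0\le j\le m}Z_j\quad\text{has law}\quad R_m*\widetilde F^{*(A-m)},\qquad0\le m\le A.\tag{5.1}
$$

**Lemma 5.2.** *For a finite set $\mathcal I$, put $P_{\mathcal I}=\mathbb P(\max_{k\in\mathcal I}Z_k>u)$. For finite sets $\mathcal I,\mathcal J$,*
$$
\mathbb P\big(Z_k>u\text{ and }Z_j>u\text{ for some }k\in\mathcal I,\ j\in\mathcal J\text{ with }j\ge k+A\big)\le4P_{\mathcal I}P_{\mathcal J}.
$$

**Proof.** We adapt the median argument behind Lévy's inequality. Let $b_\ell$ be a median of $S_\ell$, with $b_0=0$. Let $\theta$ be the smallest $t$ such that, for some $k\in\mathcal I$,
$$
k\le t\le k+A\quad\text{and}\quad Z_k-S(t,k+A]+b_{k+A-t}>u.
$$
The event $\{\theta=t\}$ and the smallest corresponding $k$ depend only on $(X_i)_{i\le t}$. Given these observations, $S(t,k+A]\ge b_{k+A-t}$ with probability at least $1/2$. Hence $\mathbb P(\theta\text{ exists})\le2P_{\mathcal I}$.

Likewise, let $\theta'$ be the largest $t$ such that, for some $j\in\mathcal J$,
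$$
j-A\le t\le j\quad\text{and}\quad Z_j+S(j-A,t]-b_{t-j+A}>u.
$$
Then $\{\theta'=t\}$ depends only on $(X_i)_{i>t}$, and $\mathbb P(\theta'\text{ exists})\le2P_{\mathcal J}$.

Let $(k,j)$ be as in the statement. If $j\ge k+2A$, then $\theta\le k+A\le j-A$. Otherwise, consider the overlap sum $S(j-A,k+A]$. If it is at most $b_{k+2A-j}$, then $\theta\le j-A$. If it is greater, then $\theta'\ge k+A$.

The variables $Z_j$ with $j-A\ge t$ are independent of $\{\theta=t\}$. Summing over $t$,
$$
\mathbb P(\theta\le j-A\text{ and }Z_j>u\text{ for some }j\in\mathcal J)\le2P_{\mathcal I}P_{\mathcal J}.
$$
The case $\theta'\ge k+A$ is bounded in the same way. ∎

The next lemma is a relative-error variant of the product approximations cited in the Introduction. Its proof counts last exceedances, as in O'Brien (1987).

**Lemma 5.3.** *Let $a\ge1$ be an integer and $(B_k)$ a stationary sequence of events, with $(B_j)_{j\le0}$ independent of $(B_j)_{j\ge2a}$. Let $q_m$ be the probability that none of $B_1,\dots,B_m$ occurs, with $q_m=1$ for $m\le0$. Put*
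$$
p=1-q_a,\qquad\lambda_m=q_m-q_{m+1},\qquad\varrho=q_{a+1}/q_a,\qquad\kappa=p/(3a),
$$
*with $0/0=0$. Assume that*
$$
\mathbb P\big(B_k\cap B_j\text{ occurs for some }0\le k<a,\ k+a\le j<4a\big)\le12p^2.\tag{5.2}
$$
*Then*
$$
1-\varrho\ge\kappa,\qquad q_m\le e^{1-\kappa m},\qquad\lambda_a\le p/a,\qquad0\le\lambda_a-\lambda_{2a}\le12p^2/a.\tag{5.3}
$$
*Moreover, if $n\ge3a$ and $n-2a<n'\le n$, then $|q_{n'}-\varrho^n|\le C(a/n)(1-q_{n'})$.*

**Proof.** Blocks of $a$ indices separated by gaps of $2a$ are independent. Thus, for $m\ge0$,
$$
q_m\le(1-p)^{\lfloor(m+2a)/(3a)\rfloor},\tag{5.4}
$$
which gives $q_m\le e^{1-\kappa m}$.

By stationarity, $\lambda_m$ is the probability that $B_0$ occurs and none of $B_1,\dots,B_m$ does. It is therefore nonincreasing in $m$, and $3a\lambda_a\ge q_a-q_{4a}\ge pq_a$. This gives $1-\varrho\ge\kappa$.

Let $E=B_0\setminus\bigcup_{1\le j\le a}B_j$ and $E'=E\cap\bigcup_{a<j<3a}B_j$. The shifts of $E$ by $0,\dots,a-1$ are disjoint. Hence $\lambda_a=\mathbb P(E)\le p/a$, and (5.2) gives $\mathbb P(E')\le12p^2/a$. This completes (5.3).

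For $m\ge a$, the product $\lambda_aq_{m-3a+1}$ is the probability that $E$ occurs and none of $B_{3a},\dots,B_m$ does. Independence then gives
$$
0\le\lambda_aq_{m-3a+1}-\lambda_m\le\mathbb P(E')\,q_{m-5a+1},\qquad
0\le q_{m-3a+1}-q_m\le3p\,q_{m-5a+1}.
$$
Suppose first that $p\le1/2$. Then $0\le1-\varrho-\lambda_a\le2p^2/a$, so
$$
|q_{m+1}-\varrho q_m|\le17\,\frac{p^2}a\,q_{m-5a+1}.
$$
Put $x=\kappa n$. Multiply by $\varrho^{n'-1-m}$, sum over $a\le m<n'$, and use (5.3). We obtain
$$
|q_{n'}-\varrho^{n'-a}q_a|\le C\,\frac{np^2}a\,e^{-x}.
$$
Also,
$$
|\varrho^{n'-a}q_a-\varrho^n|\le\varrho^{n'-a}\big(p+3a(1-\varrho)\big)\le Cpe^{-x}.
$$
The total error is at most $C(a/n)(x+x^2)e^{-x}$. By (5.4), $1-q_{n'}\ge1-e^{-x/2}$, and the claim follows.

If $p>1/2$, then $q_{n'}$ and $\varrho^n$ are at most $Ce^{-n/(6a)}$, while $1-q_{n'}\ge1/2$. The claim follows again. ∎

Apply Lemma 5.3 with $B_k=\{Z_k>u\}$, $a=A$ and $n'=n-2A+1$. Condition (5.2) follows from Lemma 5.2 with $\mathcal I=[0,A)$ and $\mathcal J=[A,4A)$. By (5.1), $\varrho=\rho(u)$. This proves Theorem 3.1. ∎

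### Proof of Theorem 3.2

We may assume that $\mu=0$ and $\sigma=1$. Then $A\,\mathbb P(|X_1|>\sqrt A)\to0$. From now on $u\ge0$, and $p$ and $\lambda_m$ refer to $B_k=\{Z_k>u\}$ and $a=A$.

Lemma 5.3 also applies to $B_k=\{|Z_k|>u\}$ with $a=2A$. Indeed, these events are independent at distance $a$, so (5.2) follows by conditioning on the first $k$. Write $p^*,\lambda_m^*,\varrho^*$ for the corresponding quantities. Then $p\le p^*\le4p$ and
$$
\big|\mathbb P(M_n>u)-\big(1-(\varrho^*)^n\big)\big|\le C\,\frac An\,\mathbb P(M_n>u).\tag{5.5}
$$

Define
$$
\mathcal D_k=\Big\{Z_k>u,\ \max_{k<j\le k+2A}Z_j\le u,\ \min_{k<j\le k+2A}Z_j<-u\Big\}.
$$
Let $d_+=\mathbb P(\mathcal D_0)$, and let $d_-$ be the same probability for the sequence $(-X_i)$. Splitting according to the sign of $Z_0$ gives $\lambda_{2A}^*=2\lambda_{2A}-d_+-d_-$. For $p\le1/8$, (5.3) therefore gives
$$
-\log\varrho^*=-2\log\rho(u)-d_+-d_-+O(p^2/A),\qquad-\log\varrho^*\ge\frac p{6A}.\tag{5.6}
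$$
It remains to evaluate $d_\pm$. We first record a standard lower bound for moderate deviations.

**Lemma 5.4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $A$. Let $Y_1,\dots,Y_m$ be independent, with $A\le m\le2A$. Suppose that each is distributed as $X_1$ or $-X_1$, possibly conditioned on $|X_1|\le\sqrt A$. Then*
$$
\mathbb P(Y_1+\dots+Y_m>x\sqrt m)\ge c\,e^{-(1/2+\varepsilon)x^2},\qquad0\le x\le c\sqrt A.
$$

**Proof.** Choose $b\ge1$ such that the standard normal tail at $b$ exceeds $e^{-(1/2+\varepsilon)b^2}$. Split the terms into $h=\max(1,\lceil x^2/b^2\rceil)$ groups whose sizes differ by at most one. The groups are as long as we wish if $c$ is small and $A$ is large.

The conditioning changes the law of a group by $o(1)$ in total variation. By Lindeberg's theorem, uniformly in the signs, each group sum exceeds $b\sqrt{m/h}$ with probability at least $e^{-(1/2+\varepsilon)b^2}$. If all of them do, the total exceeds $x\sqrt m$. Since $hb^2\le x^2+b^2$, the lemma follows. ∎

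**Lemma 5.5.** *Along any sequence of thresholds $u\ge0$ for which $p\to0$, we have $d_\pm=\delta_\pm(u)+o(p/A)$. If $p=0$ and $A$ is large, then $\delta(u)=0$.*

**Proof.** It suffices to treat the sign $+$. The central limit theorem gives $u/\sqrt A\to\infty$.

As is usual for large deviations with heavy tails (Nagaev, 1979), write $X_i=X_i'+X_i''$ with $X_i'=X_i\mathbf 1\{|X_i|>\sqrt A\}$. Define $S',S'',Z',Z''$ accordingly. Given the sequence $X'$, the observations that are not large are i.i.d., with mean $o(A^{-1/2})$, variance $1+o(1)$ and fourth moment $o(A)$.

Let $\Lambda=(-2A,4A]$. It contains the windows of $Z_j$ for $-A\le j\le3A$. Put
$$
T=\max_IS(I),\qquad T'=\max_IS'(I),\qquad\Omega=\max_I|S''(I)|,
$$
where $I$ runs over the intervals in $\Lambda$ of length at most $A$, including the empty one. Below, $K_0$ and $K$ are positive integers, held fixed while $n\to\infty$.

*Step 1: a weighted bound.* Let $Q_i=\{i\text{ is large},\ Z_{i+A-1}<-u\}$. For $i'>i$, the event $Q_{i'}$ does not involve $X_i$. Separating the last occurring $Q_i$ from the others gives
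$$
\sum_{i=1}^A\mathbb P(Q_i)\le\big(1+A\,\mathbb P(1\text{ is large})\big)\,\mathbb P\Big(\bigcup_{i=1}^AQ_i\Big)\le2p.
$$
By stationarity and exchangeability, the left side equals $\mathbb E[N;\,-Z_A>u]$.

Condition on $X_1',\dots,X_A'$ and apply Lemma 5.4 to the other $2A-N$ terms of $-Z_A$. With $v_k=2-k/A\in[1,2]$, we get
$$
\mathbb E\Big[Ne^{-0.52x^2/v_N};\ J>u-x\sqrt A\Big]\le Cp,\qquad0\le x\le1+\log A.\tag{5.7}
$$
Since $\xi_k\le\log A$, this proves the assertion for $p=0$. Assume from now on that $p>0$.

*Step 2: a double exceedance forces a large interval sum.* The events $\mathcal D_0,\dots,\mathcal D_{A-1}$ are disjoint. Let $\mathcal D$ be their union, so that $\mathbb P(\mathcal D)=Ad_+$.

Let $\alpha$ be the first $k\in[0,A)$ with $Z_k>u$, and $\beta$ the last $j\in[0,3A)$ with $Z_j<-u$. On $\mathcal D$, both exist and $\alpha<\beta$. Put
$$
f_+=\max_{0\le t\le3A}|S(\alpha+A,\alpha+A+t]|,\qquad
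f_-=\max_{0\le t\le3A}|S(\beta-A-t,\beta-A]|.
$$
In $Z_\alpha-Z_\beta$, an index $i\in(\beta-A,\alpha+A]$ has coefficient 2 if $\alpha<i\le\beta$, and coefficient 0 otherwise. The indices with coefficient 2 form an interval of length at most $A$. The remaining terms of $Z_\beta$ contribute at most $4f_+$, and those of $Z_\alpha$ at most $4f_-$. Thus, on $\mathcal D$,
$$
2u<2T+4f_++4f_-.
$$
The event $\{\alpha=k\}$ is independent of $(X_i)_{i>k+A}$, and $\{\beta=j\}$ is independent of $(X_i)_{i\le j-A}$. Moreover, $\alpha$ and $\beta$ exist with probabilities at most $p$ and $3p$. Kolmogorov's inequality now yields
$$
\mathbb P(\mathcal D,\ T\le u-K_0\sqrt A)\le Cp/K_0^2.\tag{5.8}
$$

*Step 3: large interval sums have probability $O(p)$.* On $\{T>u-K\sqrt A\}$, choose an admissible interval $(s,t]$ whose sum exceeds this level, first minimizing $t$ and then maximizing $s$. This choice does not involve the observations after $t$. We have
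$$
-Z_{s+A}=S(s,t]+S(t,s+A]-S(s+A,s+2A].
$$
By Chebyshev's inequality and the central limit theorem, the inequalities $S(t,s+A]\ge-2\sqrt A$ and $S(s+A,s+2A]\le-(K+2)\sqrt A$ hold together with conditional probability at least $c_K>0$. They imply $Z_{s+A}<-u$. Since $s$ ranges over $6A$ consecutive values, $c_K\mathbb P(T>u-K\sqrt A)\le6p$.

Given $X'$, an interval that attains $T'$ has $S''(I)\ge-3\sqrt A$ with probability at least $1/2$. Consequently, with $\mathcal E_K=\{T'>u-K\sqrt A\}$,
$$
\mathbb P(T>u-K\sqrt A)+\mathbb P(\mathcal E_K)\le C_Kp.\tag{5.9}
$$

*Step 4: the small observations remain of ordinary size.* Fix a large integer $m$. Cut $\Lambda$ into at most $6m$ blocks of length $\lceil A/m\rceil$, the last possibly shorter. An interval of length at most $A$ meets at most $m+1$ blocks. So if $\Omega>2(m+1)\sqrt A$, some block has an initial segment $(s,t]$ with $|S''(s,t]|>\sqrt A$.

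For a given block, let $\theta$ be the first such $t$, or $\infty$ if there is none. Doob's inequality with fourth moments gives, uniformly in $X'$,
$$
\mathbb P(\theta<\infty\mid X')\le Cm^{-2}+o(1)\le\tfrac12.
$$
Let $T_t$ be the value of $T$ after the $X_i''$ with $s<i\le t$ are replaced by zero. Given $X'$, it is independent of those $X_i''$. On $\{\theta=t\}$ we have $T\le T_t+4\sqrt A$, and on $\{\theta>t\}$ we have $T\ge T_t-2\sqrt A$. Hence, for every $y$,
$$
\begin{aligned}
\mathbb P(T>y,\ \theta=t\mid X')&\le\mathbb P(\theta=t\mid X')\,\mathbb P(T_t>y-4\sqrt A\mid X')\\
&\le2\,\mathbb P(\theta=t\mid X')\,\mathbb P(T>y-6\sqrt A\mid X').
\end{aligned}
$$
Sum over $t$ and over the blocks, take expectations, and use (5.9). This gives
$$
\mathbb P\big(T>u-K_0\sqrt A,\ \Omega>2(m+1)\sqrt A\big)\le\big(C_{K_0}/m+o(1)\big)p.\tag{5.10}
$$

*Step 5: every large observation is needed.* Call a large index $i\in\Lambda$ *redundant* if $\mathcal E_K$ holds after $X_i'$ is replaced by zero. By independence and (5.9), the probability that a redundant index exists is at most
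$$
6A\,\frac{\mathbb P(1\text{ is large})}{\mathbb P(1\text{ is not large})}\,\mathbb P(\mathcal E_K)=o(p).
$$
Let $\mathcal G_K$ be the event that $\mathcal E_K$ holds, no index is redundant, and $\Omega\le K\sqrt A/2$.

If $K\ge2K_0$, the conditions $T>u-K_0\sqrt A$ and $\Omega\le K\sqrt A/2$ imply $\mathcal E_K$. Use (5.8) and (5.10), letting first $K$ and then $K_0$ tend to infinity. We obtain
$$
\lim_{K\to\infty}\limsup_n\ \mathbb P(\mathcal D\setminus\mathcal G_K)/p=0.\tag{5.11}
$$
Kolmogorov's inequality given $X'$, together with (5.9), shows that for every $K_0$,
$$
\lim_{K\to\infty}\limsup_n\ \mathbb P(\mathcal E_{K_0}\setminus\mathcal G_K)/p=0.\tag{5.12}
$$

On $\mathcal G_K$, the absence of redundant indices has three consequences:

- all large indices of $\Lambda$ lie in one interval of length at most $A$;
- their values are positive;
- their total exceeds $u-K\sqrt A$, but the sum over any proper subset does not.

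Also $|Z_j''|\le K\sqrt A$ for $-A\le j\le3A$. Let $i$ and $l$ be the first and last large indices in $\Lambda$. An exceedance requires all the large indices to lie in the appropriate window. Thus, for $-A\le j\le3A$,
$$
Z_j>u\ \Longrightarrow\ l-A\le j<i,\qquad
Z_j<-u\ \Longrightarrow\ l\le j<i+A.\tag{5.13}
$$

*Step 6: matching double exceedances with clusters.* For any $i$, put $J_i=S'(i-1,i+A-1]$. If $i$ is large, let $l$ be the last large index in $[i,i+A)$ and set
$$
\zeta_i=\min\Big\{\max_{l-A\le j<i}Z_j'',\ \max_{l\le j<i+A}(-Z_j'')\Big\}.
$$
Define
$$
\mathcal C_i^K=\{i\text{ is large},\ J_i>u-K\sqrt A,\ J_i+\zeta_i>u\}.
$$
By (5.13), the following statements hold on $\mathcal G_K$.

(i) For $0\le k<A$, the event $\mathcal D_k$ implies $\mathcal C_i^K$ for some $k<i\le k+A$. One takes for $i$ the first large index.

(ii) For $1\le i\le A$ and $K_0\le K$, the event $\mathcal C_i^{K_0}$ implies $\mathcal D_k$ for some $i-A\le k<i$. Indeed, $i$ must be the first large index, and one takes for $k$ the last upward exceedance in $[l-A,i)$.

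By (i), stationarity and the disjointness of $A$ consecutive events $\mathcal D_k$,
$$
Ad_+\le\mathbb P(\mathcal D\setminus\mathcal G_K)+A\sum_{k=1-A}^0\mathbb P(\mathcal D_k\cap\mathcal C_1^K)
\le\mathbb P(\mathcal D\setminus\mathcal G_K)+A\,\mathbb P(\mathcal C_1^K).
$$

For the reverse inequality, put
$$
\mathcal C_i^\circ=\mathcal C_i^{K_0}\setminus\bigcup_{i<i'<i+A}\{J_{i'}>u-K_0\sqrt A\}.
$$
The removed union is independent of $X_i$. Hence
$$
\mathbb P(\mathcal C_1^{K_0}\setminus\mathcal C_1^\circ)\le\mathbb P(1\text{ is large})\,\mathbb P(\mathcal E_{K_0})=o(p/A).
$$
The events $\mathcal C_1^\circ,\dots,\mathcal C_A^\circ$ are disjoint and contained in $\mathcal E_{K_0}$. By (ii) and stationarity,
$$
A\,\mathbb P(\mathcal C_1^\circ)\le\mathbb P(\mathcal E_{K_0}\setminus\mathcal G_K)+A\sum_{i=1}^A\mathbb P(\mathcal C_i^\circ\cap\mathcal D_0)
\le\mathbb P(\mathcal E_{K_0}\setminus\mathcal G_K)+Ad_+.
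$$
With (5.11) and (5.12), the two inequalities give
$$
\lim_{K\to\infty}\limsup_n\ \frac Ap\,\big|d_+-\mathbb P(\mathcal C_1^K)\big|=0.\tag{5.14}
$$

*Step 7: Gaussian approximation.* Given $N=k$, the large positions form a uniform $k$-subset of $[1,A]$, independent of the large values. The variable $\zeta_1$ does not involve these values. Therefore
$$
A\,\mathbb P(\mathcal C_1^K)=\mathbb E\Big[N\,g_N\Big(\frac{u-J}{\sqrt A}\Big);\ J>u-K\sqrt A\Big],
$$
where $g_k(x)=\mathbb P(\zeta_1>x\sqrt A\mid N=k,\ 1\text{ is large})$. We claim that
$$
\sup_{1\le k\le A}\ \sup_x\ |g_k(x)-\mathbb P(\xi_k>x)|\longrightarrow0.\tag{5.15}
$$

It suffices to consider subsequences along which $k/A\to s$ and $k$ is either constant or tends to infinity. In the first case, $(A-l)/A$ converges in law to the minimum of 1 and of $k-1$ uniform variables. In the second case, it converges to 0. The same holds for $\tau$.

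The number of indices in $[1,tA]$ that are not large is $(1-s)tA+o_{\mathbb P}(A)$, uniformly for $t\in[0,1]$. Apply the functional central limit theorem for Lindeberg arrays to $X''$, given the large positions in $[1,A]$. The limit process has variance $1-s$ per unit time on $[0,1]$ and 1 elsewhere. Hence $\zeta_1/\sqrt A$ and $\xi_k$ have the same limit law.

This law has no atoms. If $k\to\infty$, it is the law of the minimum of two nondegenerate normal variables. If $k$ is constant, then $s=0$, and the limit process $G$ has covariance $2-3|t-t'|$ for $|t-t'|\le1$. Given $\tau$, the variable $G(-\tau)+G(0)$ has the same covariance $4-3\tau>0$ with every $G(t)$, $-\tau\le t\le0$. So the maximum of $G$ on this interval is the sum of a nondegenerate normal variable and an independent variable. The same applies to the second maximum. Pólya's theorem now gives (5.15).

By (5.7), $\mathbb E[N;\,J>u-K\sqrt A]\le C_Kp$. Thus
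$$
A\,\mathbb P(\mathcal C_1^K)=\mathbb E\big[N;\ J>u-K\sqrt A,\ J+\sqrt A\,\xi_N>u\big]+o(p).\tag{5.16}
$$

*Step 8: removing the restriction on $J$.* Fix $k$, put $s=k/A$, and condition on $\tau$. We have
$$
\xi_k\le\max_{-\tau\le t,t'\le0}\tfrac12\big(G(t)-G(1+t')\big).
$$
If $W$ were standard Brownian motion, $G$ would have variance 2 and covariances at least $-1$. Each half-difference would then have variance at most $3/2$. Its kernel against $dW$ equals 1 on $(0,1-\tau)$, and $1-\tau\ge s$. So its actual variance is at most
$$
\tfrac32-s^2\le\tfrac74-s\le\tfrac78v_k.
$$

The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) states that the maximum of a centred bounded Gaussian process, with variances at most $V$, exceeds its mean by $y>0$ with probability at most $e^{-y^2/(2V)}$. Here the mean is bounded by an absolute constant. Since $4/7>0.55$,
$$
\mathbb P(\xi_k>x)\le Ce^{-0.55x^2/v_k},\qquad x\ge0.
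$$
Split according to the integer part $x$ of $(u-J)/\sqrt A$, and apply (5.7) at $x+1$. We get
$$
\mathbb E\big[N;\ J\le u-K\sqrt A,\ J+\sqrt A\,\xi_N>u\big]
\le Cp\sum_{K\le x\le\log A}\ \max_{1\le v\le2}e^{(0.52(x+1)^2-0.55x^2)/v}.
$$
The sum tends to zero as $K\to\infty$, uniformly in $A$. Together with (5.14) and (5.16), this proves the lemma. ∎

To finish the proof of Theorem 3.2, take any sequence of thresholds $u\ge0$. Passing to a subsequence, we may assume that one of three cases holds.

- If $p=0$, then $\mathbb P(M_n>u)=0$, $\rho(u)=1$ and, for large $n$, $\delta(u)=0$.
- If $p$ stays bounded away from zero, then (5.3) and the bound $\delta\le2\mathbb P(1\text{ is large})=o(1/A)$ show that $\mathbb P(M_n\le u)$ and $\rho^{2n}e^{n\delta}$ both tend to zero.
- If $0<p\to0$, then (5.6) and Lemma 5.5 give $-2\log\rho-\delta\sim-\log\varrho^*$. For positive $x,y$, the relation $x/y\to1$ implies $(1-e^{-x})/(1-e^{-y})\to1$. We conclude by (5.5).

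This proves Theorem 3.2. ∎

### Proof of Theorem 3.3

Again let $\mu=0$ and $\sigma=1$. In both cases $L\to\infty$ and $L=o(A)$.

If $p>3Le^{-L}$, then (5.3) shows that $\mathbb P(M_n\le u)$ and $\rho^{2n}$ are $O(e^{-L})$. Suppose therefore that $p\le3Le^{-L}$. By (5.5) and (5.6),
$$
|\mathbb P(M_n\le u)-\rho(u)^{2n}|\le CL^2e^{-L}+n(d_++d_-).\tag{5.17}
$$
Fix a small $\eta>0$. Since $p\ge\mathbb P(Z_0>u)$, Lemma 5.4 forces $u\ge2(1-\eta)\sqrt{AL}$ for large $n$. Hence
$$
Ad_\pm\le\mathbb P\Big(\max_{0\le k,j<3A}(Z_k-Z_j)>4(1-\eta)\sqrt{AL}\Big).\tag{5.18}
$$

Consider at most $4A$ independent terms $Y_i$, each a combination of at most three observations with coefficients bounded by 2. Suppose that their total variance is at most $vA$. For fixed $v,b>0$ and large $n$,
$$
\mathbb P\Big(\max_t\Big|\sum_{i\le t}Y_i\Big|>b\sqrt{AL}\Big)\le2e^{-(1-\eta)b^2L/(2v)}+e_n,\tag{5.19}
$$
where $e_n=0$ in case (a) and $e_n=O(A(AL)^{-r/2})$ in case (b).

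In case (a), this is Doob's exponential inequality with parameter $(b/v)\sqrt{L/A}$, which tends to zero. In case (b), it follows from the Fuk–Nagaev inequality of Einmahl and Li (2008, Theorem 4 of the arXiv version). For independent centred real variables with total variance $V$, and for $y>0$, that inequality gives
$$
\mathbb P\Big(\max_t\Big|\sum_{i\le t}Y_i\Big|\ge2\sqrt V+y\Big)\le e^{-y^2/((2+\eta)V)}+C_{r,\eta}\,y^{-r}\sum_i\mathbb E|Y_i|^r.
$$

Take a grid in $[0,3A)$, starting at 0, with mesh $\lceil hA\rceil$, where $h\in(0,1)$ is fixed. The event in (5.18) implies one of the following:

- $Z_g-Z_{g'}>4(1-2\eta)\sqrt{AL}$ for two grid points $g,g'$;
- $\max_{0\le k-g\le hA}|Z_k-Z_g|>2\eta\sqrt{AL}$ for a grid point $g$.

Since $\operatorname{Cov}(Z_g,Z_{g'})\ge-A$, we may apply (5.19) to the first event with $v=6$. In the second, the increments $X_{i+A}-2X_i+X_{i-A}$ are independent, and we may take $v=6h$. For $h$ small enough,
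$$
Ad_\pm\le C\exp\big(-\tfrac43(1-\eta)(1-2\eta)^2L\big)+Ce_n.
$$
Multiply by $n/A=e^L$, insert the result in (5.17), and take $\eta$ small. ∎

### Proof of Theorem 3.4

The variables $Z_A,Z_{3A},\dots$ are independent and symmetric. At least $n/(4A)$ of them enter $M_n$, and each exceeds $u$ in absolute value with probability $2\psi(u)$. This gives the lower bound.

For the upper bound, write $\psi=\psi(u)$, $\ell=\log(2/\psi)$ and $m=\lfloor A/(8\ell)\rfloor$. It suffices to prove that
$$
\mathbb P\Big(\max_{0\le j\le m}Z_j>u\Big)\le C\psi.\tag{5.20}
$$
Indeed, at most $1+8\ell n/A$ such blocks cover the range of $k$, and the two signs have equal probabilities. The case $m=0$ is trivial, so let $m\ge1$.

Take an infinite i.i.d. sequence of pairs $(U_i,V_i)$ with the law used in (5.1). Put $\psi_k=\mathbb P(U(0,k]>u)$, so that $\psi_A=\psi$. By symmetry, $\psi_{k'}\ge\psi_k/2$ for $k'\ge k$.

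We first show that $\psi_{k+j}\le4\psi_k$ for $k\ge A$ and $1\le j\le m$, by an entropy argument in the manner of Csiszár (1984). Condition $(U_1,\dots,U_{k+j})$ on $U(0,k+j]>u$. The conditional law is exchangeable. Its relative entropy with respect to the product law is $\log(1/\psi_{k+j})\le\ell$.

There are at least $k/j\ge8\ell$ disjoint groups of $j$ coordinates. By superadditivity, the relative entropy of the last $j$ coordinates is at most $1/8$. By Pinsker's inequality, their conditional law is within $1/4$ of the product law in total variation. Their sum is therefore nonpositive with conditional probability at least $1/4$, and in that event $U(0,k]>u$. This proves the claim. Iterating it gives
$$
\psi_{A-m+t}\le2\psi_{A+t}\le8\cdot4^{t/m}\,\psi,\qquad t\ge0.\tag{5.21}
$$

Let $Y$ have law $\widetilde F^{*(A-m)}$, and let $\nu$ satisfy $\mathbb P(\nu\ge k)=e^{-2k/m}$. Take $Y$, $\nu$ and the pairs independent. For $k\ge m$ we have $\Gamma_k\ge\Gamma_m+U(m,k]$, where the last term is symmetric and independent of $\Gamma_m$. By (5.1),
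$$
\mathbb P\Big(\max_{0\le j\le m}Z_j>u\Big)=\mathbb P(Y+\Gamma_m>u)\le2e^2\,\mathbb P(Y+\Gamma_\nu>u).
$$

By Lemma 5.1, $\Gamma_\nu$ is compound Poisson with jump measure $\sum_ke^{-2k/m}H_k/k$. Apply the same lemma to the pairs $(0,U_i)$. It shows that $\max_{0\le j\le\nu}U(0,j]$ is compound Poisson, with $H_k$ replaced by the law of $(U(0,k])^+$.

For $x\ge0$ we have $1-H_k(x)\le2\mathbb P(U(0,k]>x)$. Discard the negative jumps of $\Gamma_\nu$ and compare the tails of the two jump measures. It follows that $\Gamma_\nu$ is stochastically dominated by the sum of two independent copies of $\max_{0\le j\le\nu}U(0,j]$.

Apply Lévy's inequality to each copy, and then use (5.21). With $\nu_1,\nu_2$ independent copies of $\nu$,
$$
\mathbb P(Y+\Gamma_\nu>u)\le4\,\mathbb E\psi_{A-m+\nu_1+\nu_2}\le32\,\psi\,\big(\mathbb E4^{\nu/m}\big)^2.
$$
Finally, $2\nu/m$ is stochastically dominated by a standard exponential variable, so $\mathbb E4^{\nu/m}\le(1-\log2)^{-1}$. This proves (5.20) and the theorem. ∎
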